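# SHARP LOCAL COMPLEXITY OF MULTILEVEL SCALAR QUANTIZATION WITH PRE-GENERATED BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel scheme of Du and Emelianenko computes a centroidal Voronoi tessellation (CVT) with $k$ generators by line searches along directions generated in advance. Its analysis on an interval requires the density to be within $\epsilon=O(1/k)$ of a constant in the Lipschitz norm. We show that no pre-generated multilevel basis relaxes this requirement, even if the CVT is unique, quasi-uniform and conditioned like that of the constant density. For such densities, small $\epsilon$ and $k+1$ a power of two, halving the energy error near the CVT takes $\Theta(1+\epsilon k)$ V-cycles in the worst case. The best density-independent, possibly random, sequence of exact line searches needs $\Theta(k+(\epsilon k)^{3/2})$ searches and $\Theta(k\log k+\epsilon k^2)$ generator updates. For the $C^s$ norm, $0\le s\le2$, the quantity $\epsilon k$ is replaced by $\epsilon k^{2-s}$. For $s<2$, a single density attains the bound on cycles, up to a logarithm, for infinitely many $k$. The examples come from the area construction for outer billiards.

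**Key words.** Optimal quantization, centroidal Voronoi tessellations, multilevel method, subspace correction, lower bounds, outer billiards

## 1. Introduction

A scalar quantizer replaces each point of an interval by the nearest of finitely many generators. If it minimizes the mean squared error for a density $\rho$, every generator is the centroid of its cell, and the cells form a *centroidal Voronoi tessellation* (CVT) [7]. Lloyd's iteration repeatedly moves the generators to these centroids. With $k$ generators its convergence factor is $1-\Theta(k^{-2})$ already for the constant density [6].

Several multilevel methods have been designed to remove this slowdown [3, 4, 5, 13]. The scheme of Du and Emelianenko [5] corrects the generators along hat functions of the index, which are generated once and do not depend on $\rho$. Its uniform convergence theorem concerns densities $1+\epsilon g$. The proof uses bounds on $g$ and $g'$ and requires $\epsilon=O(1/k)$, and the authors note that other bases may be used. Experiments in [3, 5] show uniform convergence for much larger perturbations. This raises the question of whether a better analysis, basis or order of corrections can remove the restriction.

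Some densities that are not log-concave have several CVTs [12, 16], which obstructs any theory based on convexity. We exclude this obstruction by considering only densities with a unique, quasi-uniform CVT at which Lloyd's iteration has at least its usual speed. Suppose also that $\rho$ is within a small $\epsilon$ of $1$ in $C^s$, where $0\le s\le2$, and that $k+1$ is a power of two. We determine the following worst-case costs of halving the energy error near the CVT by exact, energy-minimizing line searches.

| Quantity | Order |
|---|---|
| Cycles, for the hat basis and for the best pre-generated multilevel basis | $1+\epsilon k^{2-s}$ |
| Line searches, for the best pre-generated random schedule | $k+(\epsilon k^{2-s})^{3/2}$ |
| Generator updates, for the best such schedule | $k\log k+\epsilon k^{3-s}$ |

For $s=1$, the restriction in [5] is therefore necessary for uniformity over a Lipschitz ball. For $s=0$ and fixed $\epsilon>0$, no such schedule improves on the order $k^3$ of Lloyd's iteration. We also give lower bounds for exact coarse solves and for adaptive choices from a fixed collection of subspaces.

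It is well understood that coarse spaces must approximate the low eigenvectors of the operator [18], and that rescaling these vectors can defeat standard interpolation [2]. Babuška and Osborn [1] showed that finite elements can approximate arbitrarily badly for rough coefficients. We know of no earlier matching complexity bounds over all pre-generated correction schedules for quantization.

We borrow the area construction for outer billiards [10, 15] and Sen's noncommutative union bound [14], sharpened by Gao [8]. The upper bounds follow the subspace correction framework of Xu [17] and its randomized form due to Griebel and Oswald [9]. The new ingredients are a family of densities with a common unique CVT but different slow modes, and an estimate showing that every fixed small subspace misses most of these modes.

Section 2 describes the algorithms. Section 3 proves the bounds, section 4 constructs a single slow density, and section 5 discusses the scope of the results.

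## 2. Multilevel algorithms with pre-generated bases

Let $K=k+1\ge4$ be a power of two, and let $\rho$ be positive and continuous. As in the analysis of [5], the endpoints act as fixed generators:
$$\mathbf W=\{z:\ 0=z_0\le z_1\le\dots\le z_K=1\},\qquad \mathcal H(z)=\int_0^1\min_{0\le i\le K}|y-z_i|^2\rho(y)\,dy .$$
Put $a_i=z_{i+1}-z_i$ and $x_i=(z_i+z_{i+1})/2$. For $1\le i\le k$, let $m_i$ and $T_i(z)$ be the mass and centroid of $[x_{i-1},x_i]$. The centroid of a point is that point. A CVT is a fixed point of the Lloyd map $T$, and every minimizer of $\mathcal H$ is a CVT. With $R=\operatorname{diag}(m_i^{-1})$ we have $R\nabla\mathcal H=2(z-T(z))$.

Vectors $v\in\mathbb R^k$ are extended by $v_0=v_K=0$. We write $Dv_i=v_{i+1}-v_i$, $\Delta v_i=Dv_i-Dv_{i-1}$, $\|v\|$ for the Euclidean norm, and $\|v\|_G^2=(Gv,v)$. At a CVT $z^*$, differentiation shows that $A=\frac12\nabla^2\mathcal H(z^*)$ satisfies
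$$\|v\|_A^2=\sum_{i=1}^km_iv_i^2-\sum_{i=0}^kw_i(v_i+v_{i+1})^2,\qquad w_i=\tfrac14a_i\rho(x_i),\qquad T'(z^*)=I-RA. \tag{2.1}$$
In particular, $T'(z^*)$ has nonnegative eigenvalues.

We call $\rho$ *regular* for $K$ if it has exactly one CVT $z^*$, the gaps of $z^*$ satisfy $\gamma\le Ka_i\le1/\gamma$, and $T'(z^*)$ has spectral radius at most $1-\gamma K^{-2}$. Here $\gamma>0$ is any fixed, sufficiently small number.

Let $[g]_s=\sup_{x\ne y}|g(x)-g(y)|/|x-y|^s$. Set $\|g\|_{C^s}=\|g\|_\infty+[g]_s$ for $0\le s\le1$, and $\|g\|_{C^s}=\|g\|_\infty+\|g'\|_{C^{s-1}}$ for $1<s\le2$. Define
$$\mathcal D=\{\rho\text{ regular for }K:\ \|\rho-1\|_{C^s}\le\epsilon\},\qquad \Gamma=\epsilon K^{2-s}.$$
Throughout, $0\le s\le2$ and $0\le\epsilon\le\epsilon_0$, where $\epsilon_0\le1/2$ is small in terms of $\gamma$.

### 2.1. Space decomposition

A *schedule* is a finite sequence $S_1,\dots,S_N$ of nonzero subspaces of $\mathbb R^k$. It is *pre-generated* if it is chosen, possibly at random, independently of the density and the initial guess. It may depend on $K$, $s$ and $\epsilon$.

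Let $|S|$ be the number of coordinates that do not vanish identically on $S$. A *line search* is a correction with $\dim S=1$. The *work* of a schedule is $\sum_t|S_t|$, the number of generator updates.

A *multilevel cycle* is a deterministic pre-generated schedule of line searches in which, for every $m\ge1$, at most $BK/m$ terms have $|S_t|\ge m$. Here $B$ is a fixed constant. The directions need not be nested, smooth or supported on intervals. The main example uses the hats
$$\psi_{m,j}(i)=m^{1/2}(1-|i/m-j|)_+,\qquad m=1,2,4,\dots,K/2,\quad1\le j<K/m .$$
The *V-cycle* visits the levels $m$ in monotone order and sweeps $\nu\ge1$ times through all hats of each level. We take $B$ large enough to include it. Positive constants $c,C$, and those implied by $\asymp$, depend at most on $\gamma,\epsilon_0,B,\nu$.

### 2.2. Description of the algorithm

For each subspace $S$ of the schedule in turn, the iterate $z$ is replaced by $z'\in(z+S)\cap\mathbf W$ according to one of three rules.

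- **(I)** Minimize $\mathcal H(z')$.
- **(II)** Solve $(R\nabla\mathcal H(z'),v)=0$ for all $v\in S$, taking the solution near $z^*$.
- **(III)** Minimize $\|R\nabla\mathcal H(z')\|^2$.

Algorithm 2.1 of [5] is stated with rule (III). Its analysis uses $2(z-T(z))$ as the gradient, which corresponds to (II). We prove the main lower bound for all three rules and the upper bounds for (I). The *error* is $\mathcal H-\mathcal H(z^*)$ under (I) and (II), and $\|R\nabla\mathcal H\|^2$ under (III).

Let $\rho$ be regular. Under (II) and (III), assume also that the masses at $z^*$ are equal, as they will be whenever we use these rules. One correction then maps
$$z^*+e\ \longmapsto\ z^*+(I-\Pi_S)e+o(\|e\|),$$
where $\Pi_S$ is the $G$-orthogonal projector onto $S$, with $G=A$ under (I) and (II), and $G=A^2$ under (III). For (II) this is the implicit function theorem. For (I) and (III), the error vanishes only at $z^*$ on the compact set $\mathbf W$, and equals a positive multiple of $\|e\|_G^2$ up to $o(\|e\|^2)$. The claim follows from Pythagoras' theorem.

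Starting from $z^*+\tau e$, the ratio of final to initial error therefore tends, as $\tau\to0$, to the *local factor*
$$\|(I-\Pi_{S_N})\cdots(I-\Pi_{S_1})e\|_G^2\,/\,\|e\|_G^2 .$$
The schedule *halves the error in direction $e$* if this factor is at most $1/2$. Local factors are unchanged by dilating the interval, and the proofs in section 3 are carried out on $[0,K]$.

## 3. The complexity theory

### 3.1. Technical lemmas

We begin with a form of the union bound of [8, 14].

**Lemma 3.1.** *Let $e\ne0$ and $\theta(S)=\|\Pi_Se\|_G^2/\|e\|_G^2$. A schedule with $\sum_t\theta(S_t)\le1/16$ does not halve the error in direction $e$.*

*Proof.* Let $\|e\|_G=1$, $e_0=e$ and $e_t=(I-\Pi_{S_t})e_{t-1}$. By Pythagoras' theorem, $\sum_t\|\Pi_{S_t}e_{t-1}\|_G^2\le1$. Hence
$$1-(Ge,e_N)=\sum_t(G\Pi_{S_t}e,\Pi_{S_t}e_{t-1})\le\Big(\sum_t\theta(S_t)\Big)^{1/2}\le\tfrac14,$$
so $\|e_N\|_G^2\ge9/16$. □

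Next we construct densities with a unique CVT and an explicit Hessian. Let $\sigma$ be smooth on $\mathbb R$ and bounded between positive constants, and let $h>0$. Define $f(z)>z$ by
$$\int_z^{f(z)}(y-z)(f(z)-y)\sigma(y)\,dy=h^3/6. \tag{3.1}$$
With $a=f(z)-z$ and $x(z)=z+a/2$, set
$$p(z)=\int_z^{f(z)}\frac{f(z)-y}{a}\,\sigma\,dy,\quad q(z)=\int_z^{f(z)}\frac{y-z}{a}\,\sigma\,dy,\quad \rho(x(z))=\frac{4pq}{a(p+q)}. \tag{3.2}$$
Differentiating (3.1) gives $f'=p/q>0$. Thus $f$ and $x$ are increasing diffeomorphisms of $\mathbb R$, and $\rho$ is smooth and positive. Geometrically, $\rho$ is the second derivative of the envelope of the chords that cut a fixed area from a graph with second derivative $\sigma$. This is the area construction [10, 15].

**Proposition 3.2.** *On $[0,f^K(0)]$, the only CVT of $\rho$ is $z_i^*=f^i(0)$. With $p_i=p(z_i^*)$ and $q_i=q(z_i^*)$,*
$$m_i=p_i+q_{i-1},\qquad\|v\|_A^2=\sum_{i=0}^k\frac{(q_iv_{i+1}-p_iv_i)^2}{p_i+q_i}. \tag{3.3}$$

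*Proof.* Let $\Psi''=\sigma$, and let $\ell_z(y)=\Psi(z)+F(z)(y-z)$ be the chord of $\Psi$ over $[z,f(z)]$. Taylor's formula gives $F=\Psi'(z)+p=\Psi'(f)-q$. Differentiating $aF=\Psi(f)-\Psi(z)$ gives $aF'=qf'+p=2p$. Consequently
$$F'(z)=\rho(x(z))x'(z),\qquad\partial_z\ell_z(y)=F'(z)(y-x(z)).$$
For $z_-=f^{-1}(z)$, the interval $[x(z_-),x(z)]$ thus has mass $F(z)-F(z_-)=p(z)+q(z_-)$. Its centroid is $z$, because
$$\int_{x(z_-)}^{x(z)}(z-y)\rho(y)\,dy=\ell_z(z)-\ell_{z_-}(z)=0 .$$
So *every* orbit of $f$ satisfies the centroid equations, and $z^*$ is a CVT. Substituting the masses and $w_i=p_iq_i/(p_i+q_i)$ in (2.1) gives (3.3).

Let $z$ be any CVT and put $t_i=f^{-i}(z_i)$, so that $t_0=t_K=0$. Suppose that $t=\max t_i>0$, and let $i$ be the first index attaining it. Then $z_{i-1}<f^{i-1}(t)$, $z_i=f^i(t)$ and $z_{i+1}\le f^{i+1}(t)$. A centroid increases strictly with each endpoint, so $T_i(z)<f^i(t)=z_i$, a contradiction. Likewise $\min t_i\ge0$, and $z=z^*$. □

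Define $\phi_0=1$ and $\phi_{i+1}=\phi_ip_i/q_i$. Whenever $p_i,q_i,\phi_i\asymp1$, (3.3) gives
$$\|v\|_A\asymp\|D(v/\phi)\|. \tag{3.4}$$
If $v$ has at most $m$ nonzero entries, the Cauchy–Schwarz inequality then yields
$$\|v\|_\infty\le C\sqrt m\,\|v\|_A,\qquad\|v\|\le Cm\|v\|_A. \tag{3.5}$$

We now encode signs in $\phi$. Let the integers $L$ and $n=\lfloor K/L\rfloor$ exceed a large absolute constant. We call $\{0,\dots,nL\}$ the *window*, and put $I_j=\{(j-1)L,\dots,jL-1\}$ for $1\le j\le n$. For $\xi\in\{\pm1\}^n$ let
$$\chi_i=\sin(2\pi i/L),\qquad b_i=\xi_j\chi_i/L\quad(i\in I_j),$$
and let $b_i=0$ for all other integers $i$. Then $|b_i|\le1/L$ and $|Db_i|\le2\pi/L^2$.

The functions $1-y$, $y$ and $y(1-y)$ are linearly independent. We can therefore fix an odd $\beta\in C_c^\infty(-1,1)$ with
$$\int_0^1(1-y)\beta\,dy=\tfrac12,\qquad\int_0^1y\beta\,dy=\int_0^1y(1-y)\beta\,dy=0 .$$
Let $\rho_\xi$ be given by (3.2) with $h=1$ and
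$$\sigma(y)=1+\sum_ib_i\beta(y-i). \tag{3.6}$$

**Proposition 3.3.** *The density $\rho_\xi$ is regular, with $z_i^*=i$, $m_i=1$, $\phi_i\asymp1$ and*
$$p_i=(1+b_i)/2,\qquad q_i=(1-b_{i+1})/2. \tag{3.7}$$
*On the unit interval, $\|\rho_\xi(K\,\cdot)-1\|_{C^s}\le C_1K^s/L^2$ for an absolute constant $C_1$.*

*Proof.* For $0\le y\le1$ we have $\sigma(i+y)=1+b_i\beta(y)-b_{i+1}\beta(1-y)$. The moments of $\beta$ give $f(i)=i+1$ and (3.7), hence $m_i=1$.

The sequence $b$ vanishes at multiples of $L$ and is odd about $(j-\frac12)L$ on $[(j-1)L,jL]$. Thus $\prod_{i\in I_j}p_i/q_i=1$. Each factor is $1+O(1/L)$, so $\phi_i\asymp1$. Regularity follows from Proposition 3.2, (2.1) and (3.5) with $m=K$.

In the rest of this proof, $O(\cdot)$ bounds a function together with its first two derivatives. Equation (3.1) reads
$$6a^3\int_0^1t(1-t)\sigma(z+ta)\,dt=1 .$$
Since $\sigma=1+O(1/L)$, implicit differentiation gives $a=1+O(1/L)$. Hence $p,q=\frac12+O(1/L)$.

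Let $\tilde\beta$ be the compactly supported primitive of $\beta$, and put $\Phi(y)=\sum b_i\tilde\beta(y-i)$. Then $\Phi'=\sigma-1$, so
$$p+q-a=\Phi(z+a)-\Phi(z)=\sum_iDb_i\,\tilde\beta(z-i)+(a-1)\int_0^1\Phi'\big(z+1+t(a-1)\big)\,dt=O(L^{-2}).$$
It follows that
$$\rho_\xi(x(z))=\frac{p+q}{a}-\frac{(p-q)^2}{a(p+q)}=1+O(L^{-2}).$$
As $x(z)=z+\frac12+O(1/L)$, we get $\rho_\xi=1+O(L^{-2})$. Rescaling and interpolating between the derivative bounds proves the last claim. □

Thus a change of order $L^{-2}$ in the density changes $\phi$ by order one on each block. To detect this change, define $\lambda\in\mathbb R^k$ by
$$(\lambda,v)=L^{1/2}\sum_ib_i\,Dv_i .$$
Summation by parts gives
$$\|\lambda\|_\infty\le2\pi L^{-3/2},\qquad\|\lambda\|^2\le CnL^{-2}. \tag{3.8}$$

**Lemma 3.4.** *For every $\xi$, $(A^{-1}\lambda,\lambda)\ge cn^3$.*

*Proof.* Take $v_i=\phi_iu_i$ with $u_i=\min(i,nL-i)_+/(nL)$. By (3.4), $\|v\|_A^2\le C/(nL)$. We have $Dv_i=u_iD\phi_i+\phi_{i+1}Du_i$ and $D\phi_i=2\phi_ib_i+O(L^{-2})$. Since $\sum u_ib_i^2\ge cn/L$ and $n,L$ are large,
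$$(\lambda,v)\ge L^{1/2}\big(cn/L-Cn/L^2-C/L\big)\ge c'nL^{-1/2}.$$
Now use $(A^{-1}\lambda,\lambda)\ge(\lambda,v)^2/\|v\|_A^2$. □

From now on $\xi$ is uniformly distributed. The quantities
$$N_j(v)=\sum_{i\in I_j}\big((Dv_i)^2+L^{-2}v_i^2\big),\qquad\|v\|_*^2=\sum_{j=1}^nN_j(v)$$
do not depend on $\xi$, and $\|\cdot\|_*$ is a norm on restrictions to the window.

**Lemma 3.5.** *Let $S\ne\{0\}$ be a fixed subspace and $t\ge\dim S$. With probability at least $1-2e^{-5t}$, all $v\in S$ satisfy*
$$\|v\|_*\le Ct\|v\|_A,\qquad|(\lambda,v)|\le8\sqrt t\,\|v\|_* .$$

*Proof.* We use two standard facts. A subset of the unit sphere of a $d$-dimensional normed space contains an $r$-net of at most $(3/r)^d$ points, for $r\le1$. By Hoeffding's inequality [11], a sum of independent variables with ranges of lengths $r_j$ deviates from its mean by $y$ in a given direction with probability at most $\exp(-2y^2/\sum r_j^2)$.

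*Step 1: a vector cannot fit both signs of a block.* Put
$$E_j^\pm(v)=\sum_{i\in I_j}\big(Dv_i\mp L^{-1}(\chi_iv_i+\chi_{i+1}v_{i+1})\big)^2,\qquad E=\sum_jE_j^{\xi_j}.$$
By (3.3) and (3.7), $E(v)\le C\|v\|_A^2$. We claim that
$$E_j^\pm\le C_2N_j,\qquad\tfrac12(E_j^++E_j^-)\ge c_2N_j. \tag{3.9}$$
The first bound holds because $|\chi_i|\le1$ and $\chi_{jL}=0$. For the second, write $\frac12(E_j^++E_j^-)=X^2+Y^2$, where
$$X^2=\sum_{I_j}(Dv_i)^2,\qquad Y^2=L^{-2}\sum_{I_j}(\chi_iv_i+\chi_{i+1}v_{i+1})^2 .$$
Let $\bar v=v_{(j-1)L}$. Then $|v_i-\bar v|\le\sqrt LX$ for $(j-1)L\le i\le jL$. Since $\sum_{I_j}(\chi_i+\chi_{i+1})^2\ge L$, the triangle inequality gives $|\bar v|/\sqrt L\le Y+2X$. Hence $N_j\le X^2+(Y+3X)^2$, which proves (3.9).

*Step 2: a vector of small energy is spread over many blocks.* By the definition of $E_j^\pm$,
$$N_j\le C\Big(E_j^{\xi_j}+L^{-2}\sum_{I_j}v_i^2\Big). \tag{3.10}$$
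Summing and using (3.5) gives $\|v\|_*\le Cn\|v\|_A$. Let $\|v\|_*=1$ and $u=v/\phi$. Then $\sum_{i<nL}u_i^2\le CL^2$, and so
$$\max_{i<nL}u_i^2\le\frac1{nL}\sum_{i<nL}u_i^2+2\Big(\sum_{i<nL}u_i^2\Big)^{1/2}\|Du\|\le CL\Big(\frac1n+\|v\|_A\Big)\le C'L\|v\|_A .$$
Also $E(v)\le C\min(1,\|v\|_A^2)\le C\|v\|_A$. By (3.10), for every $\xi$,
$$\max_jN_j(v)\le C\|v\|_A\qquad\text{if }\|v\|_*=1. \tag{3.11}$$

*Step 3: the spread vectors of $S$ rarely have small energy.* For a small constant $\delta$, consider the deterministic set
$$\mathcal F=\{v\in S:\ \|v\|_*=1,\ \max_jN_j(v)\le\delta/t\}.$$
For $v\in\mathcal F$ we have $\sum N_j^2\le\delta/t$. By (3.9) and Hoeffding's inequality, $\mathbb P(E(v)<c_2/2)\le e^{-ct/\delta}$.

Take an $r$-net of $\mathcal F$ for $\|\cdot\|_*$, with $r^2=c_2/(8C_2)$. The function $\sqrt E$ is a seminorm bounded by $\sqrt{C_2}\|\cdot\|_*$. Hence $E\ge c_2/8$ on all of $\mathcal F$, except with probability at most $(3/r)^te^{-ct/\delta}$. This is at most $e^{-5t}$ when $\delta$ is small. Unit vectors of $S$ outside $\mathcal F$ have $\|v\|_A\ge c/t$ by (3.11). This proves the first inequality.

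*Step 4: the second inequality.* We have $(\lambda,v)=\sum_j\xi_jL^{-1/2}\sum_{I_j}\chi_iDv_i$, and the $j$th term has square at most $N_j$. For $\|v\|_*=1$, Hoeffding's inequality gives $\mathbb P(|(\lambda,v)|>4\sqrt t)\le2e^{-8t}$. A $\frac12$-net of the unit sphere of $S$ gives the claim, except with probability at most $2\cdot6^te^{-8t}\le e^{-5t}$. □

The last lemma serves the upper bounds and concerns an arbitrary $\rho\in\mathcal D$. Let $\bar L$ be the largest power of two with $\bar L\le K/2$ and $\epsilon K^{-s}\bar L^2\le\epsilon_0$. Put
$$\bar n=K/\bar L,\qquad\omega_m=1+\bar n^2(m/\bar L)^{3/2},$$
and note that $\bar n^2\le C(1+\Gamma)$.

**Lemma 3.6.** *For $\rho\in\mathcal D$, the hats of levels $m\le\bar L$ have the following properties.*

*(a) $\|\psi_{m,j}\|_A\asymp1$, and their Gram matrix for the $A$-inner product has absolute row sums at most $C$.*

*(b) Every $v$ can be written as $\sum c_{m,j}\psi_{m,j}$ with $\sum c_{m,j}^2/\omega_m\le C\|v\|_A^2$.*

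*Proof.* By (2.1), $\|v\|_A^2=\sum w_i(Dv_i)^2+\sum V_iv_i^2$, where $w_i\asymp1$ and
$$V_i=m_i-(x_i-z_i^*)\rho(x_i)-(z_i^*-x_{i-1})\rho(x_{i-1}).$$
For $s\le1$, the oscillation of $\rho$ on a cell is at most $C\epsilon K^{-s}$, and the same bound holds for $|V_i|$. For $s>1$, integration by parts and the centroid equation give
$$V_i=-\int_{x_{i-1}}^{x_i}(y-z_i^*)\rho(y)\big[(\log\rho)'(y)-(\log\rho)'(z_i^*)\big]\,dy,$$
so again $|V_i|\le C\epsilon K^{-s}$.

The centroid of the $i$th cell lies at distance $|a_i-a_{i-1}|/4$ from its midpoint. Hence $|a_i-a_{i-1}|$ and $|w_i-w_{i-1}|$ are at most a constant times the oscillation of $\rho$ on the cell, which is at most $C\epsilon K^{-\min(s,1)}\le C/\bar L$. With constants depending only on $\gamma$, we obtain
$$(Av)_i=-w_i\Delta v_i+O(\bar L^{-1})Dv_{i-1}+V_iv_i,\qquad|V_i|\le C\epsilon_0\bar L^{-2}. \tag{3.12}$$
The bound on $V_i$ and regularity also give
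$$\|Dv\|\le C(\|v\|_A+\bar L^{-1}\|v\|),\qquad\bar L^{-1}\|v\|\le C\bar n\|v\|_A. \tag{3.13}$$

(a) Since $\|D\psi_{m,j}\|^2=2$, $\|\psi_{m,j}\|\le m$ and $\epsilon_0$ is small, $\|\psi_{m,j}\|_A\asymp1$. For a hat $\psi'$ of level $m'\le\bar L$, (3.12) gives $\|A\psi'\|_{\ell^1}\le C/\sqrt{m'}$. The hats of level $m\le m'$ are nonnegative and sum to at most $\sqrt m$, so
$$\sum_j|(A\psi',\psi_{m,j})|\le C\sqrt{m/m'}.$$
Each of them interacts with a bounded number of hats of level $m'$. Summing over the levels proves (a).

(b) Use hierarchical interpolation. Set $c_{\bar L,j}=v_{j\bar L}/\sqrt{\bar L}$. For $m<\bar L$, set $c_{m,j}=-\frac12(\psi_{m,j},\Delta v)$ if $j$ is odd, and $c_{m,j}=0$ otherwise. These odd hats are orthogonal in $(D\cdot,D\cdot)$ to each other and to level $\bar L$, and have disjoint supports within a level. Thus $\Sigma_m=\sum_jc_{m,j}^2$ satisfies
$$\sum_{m<\bar L}\Sigma_m\le\|Dv\|^2,\qquad\Sigma_m\le m^2\|\Delta v\|^2\quad(m<\bar L).$$
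Comparing $v_{j\bar L}$ with the preceding $\bar L$ values gives $\Sigma_{\bar L}\le C(\|Dv\|^2+\bar L^{-2}\|v\|^2)$.

The coefficients are linear in $v$, so we may treat two complementary spectral subspaces of $A$ separately. On the one with eigenvalues at least $\bar L^{-2}$, we have $\bar L^{-1}\|v\|\le\|v\|_A$, and (3.13) gives $\sum\Sigma_m\le C\|v\|_A^2$. On the other, (3.12) and (3.13) give $\|Dv\|\le C\bar L^{-1}\|v\|$ and $\|\Delta v\|\le C\bar L^{-2}\|v\|$. Hence $\Sigma_m\le C(m/\bar L)^2\bar n^2\|v\|_A^2$ for all $m\le\bar L$. Dividing by $\omega_m$ and summing proves (b). □

### 3.2. Complexity theorems

**Theorem 3.7.** *Let $0\le s\le2$, $\epsilon\le\epsilon_0$ and $\Gamma\ge\Gamma_0$, a large constant. Fix one of the rules (I)–(III). For a suitable $L$ with $n=\lfloor K/L\rfloor\asymp\sqrt\Gamma$, the $2^n$ smooth densities $\rho_\xi(K\,\cdot)$ belong to $\mathcal D$ and have directions $e_\xi$ with the following properties.*

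*(a) For at least nine tenths of the $\xi$, a given schedule fails to halve the error in direction $e_\xi$ if*
$$\sum_t\min(\dim S_t,\ |S_t|/L)^3\le cn^3 .$$

*(b) Given a collection of $M$ subspaces, for at least nine tenths of the $\xi$, every schedule from this collection fails to halve the error in direction $e_\xi$ if*
$$\sum_t\min(\dim S_t+\log M,\ |S_t|/L)^3\le cn^3 .$$
*Here the schedule may depend on the density and on the iterates.*

Call a random pre-generated schedule of line searches *successful* if, under rule (I), for each $\rho\in\mathcal D$ and each direction, it halves the error with probability at least $1/2$. Let $N^*$ and $W^*$ be the least possible bounds on the length and on the work of a successful schedule.

**Theorem 3.8.** *Let $0\le s\le2$ and $0\le\epsilon\le\epsilon_0$.*

*(a) For every multilevel cycle and each of the three rules, some smooth $\rho\in\mathcal D$ has a direction in which halving the error takes at least $c(1+\Gamma)$ cycles.*

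*(b) Under rule (I), the V-cycle has local factor at most $1-c/(1+\Gamma)$ for every $\rho\in\mathcal D$ and every direction.*

*(c) $N^*\asymp K+\Gamma^{3/2}$ and $W^*\asymp K\log K+K\Gamma$. One random schedule of hats attains both orders.*

Parts (a) and (b) have the following immediate consequence.

**Corollary 3.9.** *Let $\epsilon=\epsilon(K)\le\epsilon_0$. Under rule (I), multilevel cycles whose local factors on $\mathcal D$ stay bounded away from $1$ as $K\to\infty$ exist if and only if $\epsilon=O(K^{s-2})$. The condition is also necessary under (II) and (III). For $s=1$ it reads $\epsilon=O(1/k)$.*

### 3.3. Proof of Theorem 3.7

Take $L=\lceil(C_1K^s/\epsilon)^{1/2}\rceil$. Then $L$ and $n\asymp\sqrt\Gamma$ are large, and the densities lie in $\mathcal D$ by Proposition 3.3. Put $e_\xi=G^{-1}\lambda$. In the notation of Lemma 3.1,
$$\theta(S)=\frac1{(G^{-1}\lambda,\lambda)}\ \sup_{0\ne v\in S}\frac{(\lambda,v)^2}{\|v\|_G^2}.$$
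Consider the estimates
$$(\lambda,v)^2\le Ct^3\|v\|_A^2,\qquad\|v\|\le CtL\|v\|_A\qquad(v\in S). \tag{3.14}$$
By (3.5) and (3.8), they always hold with $t=|S|/L$. By Lemma 3.5, they hold for any given $t\ge\dim S$ with probability at least $1-2e^{-5t}$. For the second estimate we also use $\sum_{i\ge nL}v_i^2\le CL^2\|v\|_A^2$, which follows from (3.4), $v_K=0$ and $K-nL<L$.

We claim that (3.14) implies $\theta(S)\le C(t/n)^3$. For $G=A$ this follows from Lemma 3.4. For $G=A^2$, the inequality $\|v\|_A^2\le\|Av\|\|v\|$ gives $\|v\|_A\le CtL\|Av\|$ on $S$. Moreover,
$$(A^{-2}\lambda,\lambda)\ge(A^{-1}\lambda,\lambda)^2/\|\lambda\|^2\ge cn^5L^2 .$$
Thus $\theta(S)\le C(t/n)^5$. Since $\theta(S)\le1$, we have $\theta(S)\le\theta(S)^{3/5}$, and the claim follows.

Integrating the tail bound gives
$$\mathbb E\,\theta(S)\le Cn^{-3}\min(\dim S,\ |S|/L)^3. \tag{3.15}$$
Part (a) follows from Markov's inequality and Lemma 3.1.

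For (b), take $t=\dim S+\log M$ for each member of the collection. The estimates (3.14) hold for all members simultaneously, except with probability at most $2e^{-5}<1/10$. On this event Lemma 3.1 applies to every schedule in the statement. □

### 3.4. Proof of Theorem 3.8

(a) If $\Gamma<\Gamma_0$, take $\rho=1$, which is regular by Proposition 3.2 with $\sigma=1$. At least one cycle is needed. Otherwise, group the terms of one cycle by the size of their supports:
$$\sum_t\min(1,|S_t|/L)^3\le\frac{BK}L+\sum_{m=2^l<L}\frac{BK}m\Big(\frac{2m}L\Big)^3\le Cn. \tag{3.16}$$
By Theorem 3.7(a), at least $cn^2$ cycles are needed for some $\xi$.

(b) Corrections on levels above $\bar L$ do not increase the error. The others are consecutive. Write them as $e_t=e_{t-1}-d_t\psi_t$ for $1\le t\le N$. Then $(Ae_t,\psi_t)=0$ and
$$\delta:=\|e_0\|_A^2-\|e_N\|_A^2\asymp\sum_td_t^2 .$$
By Lemma 3.6(b), $e_N=\sum c_t\psi_t$ with $\sum c_t^2\le C\bar n^2\|e_N\|_A^2$. By Lemma 3.6(a),
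$$\|e_N\|_A^2=\sum_tc_t(A(e_N-e_t),\psi_t)=-\sum_{t<t'}c_td_{t'}(A\psi_{t'},\psi_t)\le C\bar n\|e_N\|_A\sqrt\delta .$$
Hence $\|e_N\|_A^2\le C(1+\Gamma)\delta$, which proves (b).

(c) *Upper bounds.* Draw hats of levels $m\le\bar L$ independently, giving $\psi_{m,j}$ probability $\omega_m/\Omega$, where $\Omega=\sum_{m,j}\omega_m\le C(K+\bar n^3)$. Lemma 3.6(b) and the Cauchy–Schwarz inequality give
$$\|e\|_A^2\le C\sum_{m,j}\omega_m(Ae,\psi_{m,j})^2 .$$
Each step therefore multiplies the expected value of $\|e\|_A^2$ by at most $1-c/\Omega$. After $\lceil C\Omega\rceil$ steps the expected local factor is at most $1/8$. The expected work is at most
$$CK\sum_m\omega_m\le C'(K\log K+K\bar n^2).$$
Truncate the schedule before its work exceeds four times this bound. Two applications of Markov's inequality show that the resulting schedule is successful.

*Lower bounds.* If $\Gamma\ge\Gamma_0$, average Theorem 3.7(a) over the random schedule. Since $\min(1,|S|/L)^3$ is at most both $1$ and $|S|/L$, we get $N^*\ge c\Gamma^{3/2}$ and $W^*\ge cLn^3\ge c'K\Gamma$.

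It remains to prove $N^*\ge cK$ and $W^*\ge cK\log K$. Take $\rho=1$. Then $A$ has orthonormal eigenvectors $g_l$ with eigenvalues $\mu_l=\sin^2(\pi l/2K)$. For $r\in\{1,\frac12\}$ and independent random signs, put $e=\sum_l\pm\mu_l^{r/2-1}g_l$. For $S=\operatorname{span}\{v\}$,
$$\mathbb E\,\theta(S)=\frac{(A^rv,v)}{\|v\|_A^2\sum_l\mu_l^{r-1}} .$$
For $r=1$ this equals $1/k$. For $r=\frac12$ it is at most $C|S|/(K\log K)$, because $(A^{1/2}v,v)\le\|v\|\|v\|_A\le C|S|\|v\|_A^2$ by (3.5). Markov's inequality and Lemma 3.1 give both bounds. □

## 4. An example with a fixed density

The densities above depend on $K$. They can be combined into one density at the cost of a logarithm.

**Theorem 4.1.** *Let $0\le s<2$ and $0<\epsilon\le\epsilon_0$, and let a multilevel cycle be given for each $K$. There is a density with $\|\rho-1\|_{C^s}\le\epsilon$ which, for infinitely many $K$, is regular and has a direction in which halving the error under rule (I) takes more than $K^{2-s}/\log K$ cycles.*

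*Proof.* Fix disjoint open intervals $U_1,U_2,\dots$ in $(0,1)$, and let $\rho_0=1$. Suppose that $\rho_{r-1}-1$ is smooth, has compact support in $U_1\cup\dots\cup U_{r-1}$, and has $C^s$ norm less than $\epsilon$. Constants with subscript $r$ may depend on $\rho_{r-1}$ and $U_r$.

*The background.* Apply (3.1)–(3.2) with $\sigma=\rho_{r-1}$. The gap $f(z)-z$ lies in $[h/2,2h]$ and is continuous in $h$. For each $K$ we can thus choose $h\asymp1/K$ with $f^K(0)=1$. Writing $f(z)-z=h\hat a$, we have
$$6\hat a^3\int_0^1t(1-t)\sigma(z+th\hat a)\,dt=1 .$$
By the implicit function theorem, $\hat a$, $p/h$ and $q/h$ are smooth in $(z,h)$ up to $h=0$, where $p/h=q/h=\hat a\sigma/2$. So the density (3.2) tends to $\sigma$ in $C^2$ as $K\to\infty$. It equals $1$ at distance more than $2h$ from the support of $\sigma-1$. Taylor expansion gives
$$\log(p/q)=-\tfrac13\big(\log\sigma(f(z))-\log\sigma(z)\big)+O_r(h^2).$$
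Hence $\phi_i=\sigma(z_i^*)^{-1/3}(1+o(1))$. For large $K$, the numbers $p_i/h$, $q_i/h$ and $\phi_i$ therefore lie between positive absolute constants.

*The new perturbation.* In $U_r$ the orbit has constant spacing $h$. Let $L=\lceil K^{s/2}(\log K)^{1/4}\rceil$, and choose a window of $nL\ge c_rK$ consecutive gaps in the middle half of $U_r$. Both $L$ and $n$ tend to infinity. Add to $\sigma$ the sum in (3.6), translated and scaled to this window, and let $\rho_r$ be the resulting density (3.2).

The orbit is unchanged, and so are $p_i,q_i,\phi_i$ outside the window. The estimate in Proposition 3.3 gives, uniformly in $\xi$,
$$\|\rho_r-\rho_{r-1}\|_{C^s}\le o(1)+CK^s/L^2\longrightarrow0 .$$
For large $K$, $\rho_r-1$ has compact support in $U_1\cup\dots\cup U_r$. By Proposition 3.2 and (3.5), $\rho_r$ is regular, even with $2\gamma$ in place of $\gamma$.

After dilation by $1/h$, Lemmas 3.4 and 3.5 apply to this window. Indeed, their proofs use only (3.3)–(3.5), the values (3.7) on the window, and an upper bound on $K/(nL)$. Hence (3.15) for $G=A$ and (3.16) hold with constants $C_r$. For some $\xi$ and all large $K$, one cycle thus satisfies
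$$\sum_t\theta(S_t)\le C_rn^{-2}\le C_r'K^{s-2}\sqrt{\log K}<\tfrac1{32}K^{s-2}\log K. \tag{4.1}$$
Here $\xi$ may depend on $K$. We fix such a $K=K_r>K_{r-1}$ and its $\xi$.

*The limit.* Under uniform convergence of densities to $\rho_r$, the Lloyd maps for $K_r$ converge uniformly on $\mathbf W$, and their derivatives converge uniformly near $z^*$. The only fixed point for $\rho_r$ is $z^*$, and $I-T'(z^*)$ is invertible. So nearby densities also have exactly one CVT, and this CVT and its Hessian vary continuously. There is therefore $\delta_r>0$ such that every density within $\delta_r$ of $\rho_r$ in the uniform norm is regular for $K_r$ and satisfies $\sum_t\theta(S_t)\le\frac1{16}K_r^{s-2}\log K_r$ in the same direction.

At stage $r$, take $K_r$ so large that also
$$\|\rho_r-\rho_{r-1}\|_{C^s}\le2^{-r}\min(\epsilon,\delta_1,\dots,\delta_{r-1}).$$
Then $\rho=\lim\rho_r$ satisfies $\|\rho-1\|_{C^s}\le\epsilon$ and is within $\delta_r$ of each $\rho_r$. Lemma 3.1 completes the proof. □

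## 5. Conclusion

We have determined the local worst-case cost of pre-generated line search schedules for regular, nearly constant densities on an interval. The restriction $\epsilon=O(1/k)$ of [5] is sharp in the Lipschitz norm, although the CVTs in our examples are unique and nondegenerate. By Theorem 3.7 and (3.16), adding an exact solve on a pre-generated coarse space to each cycle can restore uniformity only if that space has dimension at least of order $\sqrt\Gamma$.

The upper bounds are local and are proved for rule (I) only. The lower bounds concern successive exact corrections in subspaces fixed in advance. They do not cover Krylov acceleration, rediscretized coarse problems or density-dependent interpolation. A Newton step, for example, is one tridiagonal solve here, so the cost found above comes from fixing the basis before seeing the density.

## References

[1] Babuška I. and Osborn J., Can a finite element method perform arbitrarily badly? *Math. Comp.* 2000; **69**: 443–462.

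[2] Brezina M., Falgout R., MacLachlan S., Manteuffel T., McCormick S. and Ruge J., Adaptive algebraic multigrid. *SIAM J. Sci. Comput.* 2006; **27**: 1261–1286.

[3] Di Z., Emelianenko M. and Nash S., Truncated Newton-based multigrid algorithm for centroidal Voronoi diagram calculation. *Numer. Math. Theory Methods Appl.* 2012; **5**: 242–259.

[4] Du Q. and Emelianenko M., Acceleration schemes for computing centroidal Voronoi tessellations. *Numer. Linear Algebra Appl.* 2006; **13**: 173–192.

[5] Du Q. and Emelianenko M., Uniform convergence of a nonlinear energy-based multilevel quantization scheme. *SIAM J. Numer. Anal.* 2008; **46**: 1483–1502.

[6] Du Q., Emelianenko M. and Ju L., Convergence of the Lloyd algorithm for computing centroidal Voronoi tessellations. *SIAM J. Numer. Anal.* 2006; **44**: 102–119.

[7] Du Q., Faber V. and Gunzburger M., Centroidal Voronoi tessellations: applications and algorithms. *SIAM Review* 1999; **41**: 637–676.

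[8] Gao J., Quantum union bounds for sequential projective measurements. arXiv:1410.5688.

[9] Griebel M. and Oswald P., Greedy and randomized versions of the multiplicative Schwarz method. *Linear Algebra Appl.* 2012; **437**: 1596–1610.

[10] Gutkin E. and Katok A., Caustics for inner and outer billiards. *Comm. Math. Phys.* 1995; **173**: 101–133.

[11] Hoeffding W., Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 1963; **58**: 13–30.

[12] Kieffer J., Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. *IEEE Trans. Inform. Theory* 1983; **29**: 42–47.

[13] Koren Y., Yavneh I. and Spira A., A multigrid approach to the scalar quantization problem. *IEEE Trans. Inform. Theory* 2005; **51**: 2993–2998.

[14] Sen P., Achieving the Han–Kobayashi inner bound for the quantum interference channel by sequential decoding. arXiv:1109.0802.

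[15] Tabachnikov S., *Geometry and Billiards*. American Mathematical Society, 2005.

[16] Urschel J., On the characterization and uniqueness of centroidal Voronoi tessellations. *SIAM J. Numer. Anal.* 2017; **55**: 1525–1547.

[17] Xu J., Iterative methods by space decomposition and subspace correction. *SIAM Review* 1992; **34**: 581–613.

[18] Xu J. and Zikatanov L., Algebraic multigrid methods. *Acta Numerica* 2017; **26**: 591–721.
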